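\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Finite Identification and Superlinear Convergence
for Newton's Method with Proximal Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Dai recently introduced an inexact Newton-type method with a proximal line search for minimizing the sum of a smooth function, not necessarily convex, and a separable convex polyhedral function. They showed that its accumulation points are stationary and, under local regularity conditions, that it identifies the active manifold and converges Q-superlinearly. We give a simpler, self-contained proof of these results. It rests on one observation: a short step bounds the minimum-norm subgradient in the kink coordinates of the point where it starts, and in the smooth coordinates of the point where it ends. Every iterate after the first ends one step and starts another, so the whole subgradient tends to zero. Stationarity, convergence of the sequence, and identification then follow without returning to the subproblem or the line search. The algorithm and the constants are unchanged. The proof also removes the hypothesis on the working-set threshold and shows that the minimum-norm subgradients are square summable.
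\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the problem
\begin{equation}
\min_{\bm x\in\mathbb R^n}~F(\bm x):=q(\bm x)+h(\bm x),\quad
h(\bm x):=\sum_{i=1}^n h_i(x_i),
\label{eq:problem}
\end{equation}
in which $q$ has a Lipschitz gradient and each $h_i$ is convex and piecewise affine. The class contains $\ell_1$-regularized problems and, after reformulation, models with folded-concave penalties or hinge losses \cite{zhou2026joint}.

The method of Zhou and Dai \cite{zhou2026joint} approximately minimizes a quadratic model over a box on which $h$ is affine, and then backtracks along a proximal path. Their main result has three parts. First, backtracking is finite and all accumulation points are stationary. Second, if an accumulation point is strictly complementary and has a nonsingular reduced Hessian, then the iterates converge to it and reach its active manifold in finite time. Third, under a Dennis--Mor\'e condition and vanishing relative inexactness, full steps are eventually accepted and the rate is Q-superlinear. We reprove all three parts.

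The obstacle is that a step may be short merely because a kink blocks it. A short step therefore does not show that either of its endpoints is nearly stationary. We show that it does control a known set of coordinates at each endpoint, and that this is enough.

\subsection{Related Works}
The closest work is \cite{zhou2026joint}, which contains the only earlier analysis of this algorithm known to us. It computes the proximal path in closed form and then follows individual coordinates toward kinks twice, once to prove stationarity and once to prove identification. Two ingredients of our Lemma~\ref{lem:key} are present, in a limiting form, in \cite[App.~G]{zhou2026joint}: a slope jump eventually dominates the step length, and a coordinate that lands on a kink should be examined at the next iteration. Our Lemma~\ref{lem:direction}, the backtracking bound, and the summability of the squared steps are routine and are obtained as in that paper.

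Several other Newton-type methods exploit the same structure. Those of \cite{lee2023accelerating,bareilles2023newton,nghia2026globally} select a manifold or a face through proximal steps. The two-metric method of \cite{wu2025resolution} for $\ell_1$ problems combines projected Newton updates and proximal gradient updates on complementary sets of coordinates. Arbitrarily short steps are named in \cite{byrd2016inexact} as an obstacle to proving convergence of an orthant-based method.

The general strategy we use is classical. Identification was derived from vanishing projected gradients by Calamai and Mor\'e \cite{calamai1987projected} and Burke and Mor\'e \cite{burke1988identification}, and from vanishing subgradients in \cite{hare2004identifying,drusvyatskiy2014optimality}. Pairing sufficient decrease with a bound on a subgradient by the step length is the scheme of Attouch, Bolte, and Svaiter \cite{attouch2013convergence}, and Ochs \cite{ochs2019unifying} allows several neighboring steps in that bound. Our task is to prove such a bound for the present algorithm. The local part uses a capture argument of the kind found in \cite{bertsekas1999nonlinear} and the reasoning of Dennis and Mor\'e \cite{dennis1977quasi}. No result from these papers is invoked in the proofs.

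\subsection{Our contribution}
Theorems~\ref{thm:path}--\ref{thm:rate} are numbered as their counterparts in \cite{zhou2026joint}, and Theorem~\ref{thm:id} also contains Proposition~4 of that paper. Table~\ref{tab:compare} compares the arguments.
\begin{itemize}
\item \emph{One estimate for stationarity, convergence, and identification.}
Let $\bm r(\bm x)$ be the minimum-norm subgradient and $\bm p_k$ the Newton-type direction. Lemma~\ref{lem:key} gives
\[
\norm{\bm r(\bm x_k)}=O\bigl(\norm{\bm p_{k-1}}+\norm{\bm p_k}\bigr).
\]
Its proof looks at a single iteration and takes no limits. It replaces both coordinate-tracking arguments.
\item \emph{Descent without a formula for the path.}
Monotonicity of $\partial h_i$ locates the trial point, and the projection inequality gives the descent estimate with the original constant.
\item \emph{Slightly stronger statements.}
The condition $\limsup_k\nu_k<\Delta^\star$ of \cite{zhou2026joint}, which ties a parameter of the method to the unknown solution, is not needed for identification or for the rate. We also obtain $\sum_k\norm{\bm r(\bm x_k)}^2<\infty$, so the stopping test is met for every positive tolerance, even on degenerate problems.
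\end{itemize}

\begin{table}[t]
\caption{How each conclusion is obtained.}
\label{tab:compare}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{3.7cm}>{\raggedright\arraybackslash}p{2.9cm}@{}}
\toprule
& In \cite{zhou2026joint} & Here\\
\midrule
Path descent & Closed form by cases, then slope bounds for each coordinate & Monotonicity and the projection inequality\\
Stationarity & Contradiction along nested subsequences, split by side of approach & Lemma~\ref{lem:key}, which gives $\bm r(\bm x_k)\to\bm 0$\\
Convergence & Inverse function theorem and connectedness of the cluster set & $\bm r(\bm x_k)\to\bm 0$ and Lemma~\ref{lem:local}\\
Identification & Second analysis of the subproblem and line search & $\bm r(\bm x_k)\to\bm 0$ and Lemma~\ref{lem:local}\\
Local rate & Step--error equivalence and two expansions & One expansion and Lemma~\ref{lem:local}\\
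\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
We keep the symbols of \cite{zhou2026joint} where possible. Thus $[n]:=\{1,\dots,n\}$, $\bm g:=\nabla q$, $\bm H:=\nabla^2q$, $\bm g_k:=\bm g(\bm x_k)$, and $\bm H_k:=\bm H(\bm x_k)$. Index sets used as subscripts select subvectors and submatrices, and a vector supported on an index set is identified with its restriction to that set. The norm $\norm{\cdot}$ is Euclidean, and $\norm{\bm u}_{\bm A}^2:=\bm u^\top\bm A\bm u$ for $\bm A\succ0$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$.

\section{Preliminaries}
The following assumption is in force throughout.
\begin{assumption}
\label{ass:basic}
The data of \eqref{eq:problem} and the starting point $\bm x_0$ have these properties.
\begin{enumerate}[label=(\roman*)]
\item $\nabla q$ is $L$-Lipschitz on $\mathbb R^n$.
\item Each $h_i:\mathbb R\to\mathbb R$ is convex and polyhedral.
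\item $\inf F>-\infty$, and $\mathcal L_0:=\{\bm x:F(\bm x)\le F(\bm x_0)\}$ is compact.
\end{enumerate}
\end{assumption}

\subsection{Kinks and affine pieces of $h_i$}
Write $h'_{i,\xi}$ for the right derivative of $h_i$ when $\xi=+1$ and for the left derivative when $\xi=-1$. Then $\partial h_i(b)=[h'_{i,-}(b),h'_{i,+}(b)]$, and $\partial h(\bm x)=\prod_i\partial h_i(x_i)$. A \emph{kink} is a point $b$ with a positive \emph{jump} $h'_{i,+}(b)-h'_{i,-}(b)$. Each $h_i$ has finitely many kinks. They divide $\mathbb R$ into closed intervals, called \emph{pieces}, on which $h_i$ is affine. The slope of a piece is a subgradient at every point of that piece.

\subsection{Stationarity and residuals}
We have $\partial F=\bm g+\partial h$, and this map has a closed graph. Let $\bm r(\bm x)$ be the element of least norm in $\partial F(\bm x)$, and let $\mathcal X:=\{\bm x:\bm r(\bm x)=\bm 0\}$ be the stationary set. Put
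\begin{equation}
\delta_i(\bm x):=\min_{\xi=\pm1}\ \xi\bigl(g_i(\bm x)+h'_{i,\xi}(x_i)\bigr).
\label{eq:delta}
\end{equation}
Since $\partial F(\bm x)$ is a box, $\abs{r_i(\bm x)}=\max\{-\delta_i(\bm x),0\}$. If $x_i$ is not a kink, then $r_i(\bm x)=g_i(\bm x)+h_i'(x_i)$.

\section{Algorithm Construction}
Sections~\ref{sec:working}--\ref{sec:search} restate the method of \cite{zhou2026joint} and derive its descent properties. Section~\ref{sec:properties} bounds the backtracking and states the key estimate.

\subsection{Working-set prediction}
\label{sec:working}
Let $Z_k$ be the set of $i$ for which $x_{k,i}$ is a kink of $h_i$, and let $S_k:=[n]\setminus Z_k$. A threshold $\nu_k>0$ determines the released coordinates and the working set,
\[
J_k:=\{i\in Z_k:\delta_i(\bm x_k)<\nu_k\},\quad W_k:=S_k\cup J_k.
\]
Each $i\in W_k$ is assigned a piece $I_{k,i}$ containing $x_{k,i}$, with slope $\alpha_{k,i}$ and possibly infinite ends $l_{k,i}<u_{k,i}$. For $i\in S_k$ there is only one such piece. For $i\in J_k$, take a sign $\xi_{k,i}$ attaining the minimum in \eqref{eq:delta} at $\bm x_k$, and use the piece on that side of $x_{k,i}$. Set $a_{k,i}:=g_{k,i}+\alpha_{k,i}$ for $i\in W_k$. Then
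\begin{equation}
\begin{aligned}
a_{k,i}&=r_i(\bm x_k)&&\text{for } i\in S_k,\\
\xi_{k,i}a_{k,i}&=\delta_i(\bm x_k)&&\text{for } i\in J_k.
\end{aligned}
\label{eq:a}
\end{equation}

\subsection{Inexact Newton direction}
Choose a symmetric $\bm B_k$ whose block $\bm B_k^W:=(\bm B_k)_{W_kW_k}$ obeys
\begin{equation}
m\bm I\preceq\bm B_k^W\preceq M\bm I
\label{eq:B}
\end{equation}
with fixed $0<m<M$. The model $\ip{\bm a_k}{\bm p}+\frac12\norm{\bm p}_{\bm B_k^W}^2$ is minimized approximately over the box
\[
C_k:=\{\bm p\in\mathbb R^{W_k}:x_{k,i}+p_i\in I_{k,i}\text{ for all }i\in W_k\},
\]
with $p_i=0$ for $i\notin W_k$. A direction $\bm p_k\in C_k$ is admissible if, for some $\bm n_k\in\mathbb R^{W_k}$ in the normal cone of $C_k$ at $\bm p_k$, the residual $\bm e_k:=\bm a_k+\bm B_k^W\bm p_k+\bm n_k$ satisfies
\begin{equation}
\norm{\bm e_k}_{(\bm B_k^W)^{-1}}\le\vartheta_k\norm{\bm p_k}_{\bm B_k^W},
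\quad 0\le\vartheta_k\le\bar\vartheta<\tfrac12.
\tag{IC}\label{eq:IC}
\end{equation}
The exact minimizer is always admissible. We write
\[
\bm y_k:=\bm x_k+\bm p_k,\qquad
\bm t_k:=\bm a_k+\bm n_k=\bm e_k-\bm B_k^W\bm p_k.
\]

\begin{lemma}
\label{lem:direction}
For an admissible direction, $\norm{\bm e_k}\le M\norm{\bm p_k}$, $\norm{\bm t_k}\le2M\norm{\bm p_k}$, and
\begin{equation}
\ip{\bm a_k}{\bm p_k}\le-(1-\bar\vartheta)\norm{\bm p_k}_{\bm B_k^W}^2.
\label{eq:model}
\end{equation}
For each $i\in W_k$,
\begin{equation}
\begin{aligned}
y_{k,i}<u_{k,i}&\ \Longrightarrow\ a_{k,i}\ge t_{k,i},\\
y_{k,i}>l_{k,i}&\ \Longrightarrow\ a_{k,i}\le t_{k,i}.
\end{aligned}
\label{eq:sign}
\end{equation}
If $\bm x_k\notin\mathcal X$, then $\bm p_k\ne\bm 0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:direction}.
\end{proof}

\subsection{Proximal line search}
\label{sec:search}
For $\bm p_k\neq\bm 0$, let $\beta_k:=\norm{\bm p_k}_{\bm B_k^W}^2/\norm{\bm p_k}^2\in[m,M]$ and
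\[
\bm v_k:=\Pi_{\partial h(\bm y_k)}(-\bm g_k-\beta_k\bm p_k),\quad
\bm c_k:=-\bm g_k-\beta_k\bm p_k-\bm v_k.
\]
The projection acts on each coordinate separately, so
\begin{equation}
c_{k,i}(\zeta-v_{k,i})\le0\quad\text{for all }\zeta\in\partial h_i(y_{k,i}).
\label{eq:proj}
\end{equation}
For $\lambda\ge\beta_k$, the trial point $\bm z_k(\lambda)=\bm x_k+\bm d_k(\lambda)$ is
\[
\bm z_k(\lambda):=\prox_{h/\lambda}\bigl(\bm x_k-(\bm g_k+\bm c_k)/\lambda\bigr),
\]
that is, the unique point for which
\begin{equation}
-\bm g_k-\bm c_k-\lambda\bm d_k(\lambda)\in\partial h(\bm z_k(\lambda)).
\label{eq:prox}
\end{equation}
Fix $\gamma>1$ and $\eta\in(0,1)$. The accepted value $\lambda_k$ is the first of $\beta_k,\gamma\beta_k,\gamma^2\beta_k,\dots$ that passes the test
\begin{equation}
F(\bm z_k(\lambda))\le F(\bm x_k)-\frac{\eta\lambda}{2}\norm{\bm d_k(\lambda)}^2,
\label{eq:test}
\end{equation}
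and the step taken is $\bm d_k:=\bm d_k(\lambda_k)$; see Algorithm~\ref{alg:main}. Define
\begin{align*}
\Delta_k(\bm d)&:=\ip{\bm g_k}{\bm d}+h(\bm x_k+\bm d)-h(\bm x_k),\\
\bar\sigma&:=1-\frac1{4(1-\bar\vartheta)}>\frac12.
\end{align*}

\begin{algorithm}[t]
\caption{The method of Zhou and Dai \cite{zhou2026joint}}
\label{alg:main}
\begin{algorithmic}[1]
\Require $\bm x_0$, $\gamma$, $\eta$, $\{\nu_k\}$, $\{\vartheta_k\}$, tolerance $\epsilon\ge0$
\For{$k=0,1,\dots$}
\State Stop if $\norm{\bm r(\bm x_k)}\le\epsilon$
\State Form $W_k$, $C_k$, and $\bm B_k$ subject to \eqref{eq:B}
\State Find $\bm p_k\in C_k$ subject to \eqref{eq:IC}
\State Find $\lambda_k$ by \eqref{eq:test} and set $\bm x_{k+1}:=\bm z_k(\lambda_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:path}
Let $\bm p_k\ne\bm 0$ be admissible and let $\lambda\ge\beta_k$. For every $i\in[n]$,
\begin{equation}
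d_{k,i}(\lambda)\text{ lies between }(\beta_k/\lambda)p_{k,i}\text{ and }p_{k,i}.
\label{eq:between}
\end{equation}
In particular, $(\beta_k/\lambda)\norm{\bm p_k}\le\norm{\bm d_k(\lambda)}\le\norm{\bm p_k}$ and $\bm z_k(\beta_k)=\bm y_k$. Furthermore,
\begin{equation}
\Delta_k(\bm d_k(\lambda))\le-\bar\sigma\lambda\norm{\bm d_k(\lambda)}^2.
\label{eq:descent}
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:path}.
\end{proof}
The closed form of $\bm d_k(\lambda)$ from \cite{zhou2026joint} is not used below. For completeness, Remark~\ref{rem:closed} recovers it.

\subsection{Algorithm properties}
\label{sec:properties}
\begin{theorem}
\label{thm:backtrack}
Every trial value $\lambda\ge L/(2\bar\sigma-\eta)$ passes \eqref{eq:test}. Hence backtracking is finite,
\[
\beta_k\le\lambda_k\le\bar\lambda:=\max\Bigl\{M,\frac{\gamma L}{2\bar\sigma-\eta}\Bigr\},
\]
and $\beta_k/\lambda_k\ge m/\bar\lambda$.
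\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:backtrack}.
\end{proof}

There are finitely many kinks, so we can fix $\rho>0$ such that every piece has length at least $\rho$ and every jump is at least $\bar\lambda\rho$. The next lemma is the key estimate.

\begin{lemma}
\label{lem:key}
If $\norm{\bm p_k}<\rho$, then
\begin{align}
\norm{\bm r_{Z_k}(\bm x_k)}&\le2M\norm{\bm p_k},\label{eq:start}\\
\norm{\bm r_{S_{k+1}}(\bm x_{k+1})}&\le(L+2M+\bar\lambda)\norm{\bm p_k}.\label{eq:end}
\end{align}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:key}.
\end{proof}
The sets $S_k$ and $Z_k$ partition $[n]$. Therefore, whenever $\bm p_{k-1}$ and $\bm p_k$ are both shorter than $\rho$,
\begin{equation}
\norm{\bm r(\bm x_k)}\le(L+2M+\bar\lambda)\norm{\bm p_{k-1}}+2M\norm{\bm p_k}.
\label{eq:two}
\end{equation}

\begin{remark}
One step alone controls the full residual at neither of its endpoints. Take $q(x)=\frac12(x-2)^2$, $h(x)=\abs{x}$, $B_0=1$, and $x_0=-\tau<0$. The exact direction $p_0=\tau$ is accepted in full, so $x_1=0$. Yet $\abs{r(x_0)}=3+\tau$ and $\abs{r(x_1)}=1$, however small $\tau$ is.
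\end{remark}

\section{Convergence Analysis}
We now take $\epsilon=0$. A finite run ends at a stationary point, so we consider an infinite sequence $\{\bm x_k\}$ generated by Algorithm~\ref{alg:main}.

\begin{theorem}
\label{thm:global}
Under Assumption~\ref{ass:basic},
\begin{equation}
F(\bm x_k)-F(\bm x_{k+1})\ge\frac{\eta m^2}{2\bar\lambda}\norm{\bm p_k}^2.
\label{eq:decrease}
\end{equation}
The sequences $\bm p_k$, $\bm d_k$, $\bm e_k$, and $\bm r(\bm x_k)$ are square summable, and so tend to zero. All accumulation points of $\{\bm x_k\}$ belong to $\mathcal X$, and $\dist(\bm x_k,\mathcal X)\to0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:global}.
\end{proof}
Because $\bm r$ is discontinuous at kinks, $\bm r(\bm x_k)\to\bm 0$ says more than stationarity of the accumulation points. It shows that the algorithm stops for every $\epsilon>0$, and it is the property that yields identification.

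\subsection{Finite identification}
Let $\bm x^\star\in\mathcal X$ be an accumulation point. Let $Z^\star$ be the set of its kink coordinates and $S^\star:=[n]\setminus Z^\star$. For $i\in S^\star$, let $I_i^\star$ be the interior of the piece containing $x_i^\star$. The active manifold and the complementarity margin are
\begin{align*}
\mathcal M^\star&:=\{\bm x:\bm x_{Z^\star}=\bm x^\star_{Z^\star},\ x_i\in I_i^\star\text{ for all }i\in S^\star\},\\
\Delta^\star&:=\min_{i\in Z^\star}\delta_i(\bm x^\star),\qquad\min\varnothing:=+\infty.
\end{align*}
A superscript $S$ denotes the $S^\star$ subvector or the $S^\star\times S^\star$ submatrix.

\begin{assumption}
\label{ass:local}
The function $q$ is $C^2$ near the accumulation point $\bm x^\star$, and
\begin{enumerate}[label=(\roman*)]
\item $\Delta^\star>0$ (strict complementarity);
\item $\bm H^S(\bm x^\star)$ is nonsingular.
\end{enumerate}
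\end{assumption}
This is Assumption~2 of \cite{zhou2026joint} without its condition on $\nu_k$. We use it through a statement about $F$ that does not involve the algorithm.

\begin{lemma}
\label{lem:local}
Under Assumptions~\ref{ass:basic} and~\ref{ass:local}, there are $\mu,R>0$ such that every $\bm x$ in $U:=\{\bm x:\norm{\bm x-\bm x^\star}\le R\}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\bm x\notin\mathcal M^\star$, then $\norm{\bm r(\bm x)}\ge\Delta^\star/2$.
\item If $\bm x\in\mathcal M^\star$, then $\bm r_{Z^\star}(\bm x)=\bm 0$ and $\bm r^S(\bm x)=\bm g^S(\bm x)-\bm g^S(\bm x^\star)$.
\item In both cases, $\norm{\bm r(\bm x)}\ge\mu\norm{\bm x-\bm x^\star}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:local}.
\end{proof}

\begin{theorem}
\label{thm:id}
Under Assumptions~\ref{ass:basic} and~\ref{ass:local}, $\bm x^\star$ is isolated in $\mathcal X$ and $\bm x_k\to\bm x^\star$. For all large $k$, we have $\bm x_k\in\mathcal M^\star$ and $\bm p_{k,Z^\star}=\bm 0$. If also $\limsup_k\nu_k<\Delta^\star$, then $W_k=S^\star$ for all large $k$.
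\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:id}.
\end{proof}

\subsection{Local convergence rate}
The last hypothesis is Assumption~3 of \cite{zhou2026joint}.
\begin{assumption}
\label{ass:DM}
As $k\to\infty$,
\[
\norm{\bm e_k^S}=o(\norm{\bm p_k^S}),\quad
\norm{(\bm B_k^S-\bm H_k^S)\bm p_k^S}=o(\norm{\bm p_k^S}).
\]
\end{assumption}

\begin{theorem}
\label{thm:rate}
Under Assumptions~\ref{ass:basic}--\ref{ass:DM}, $\lambda_k=\beta_k$ and $\bm x_{k+1}=\bm x_k+\bm p_k$ for all large $k$, and
\[
\lim_{k\to\infty}\frac{\norm{\bm x_{k+1}-\bm x^\star}}{\norm{\bm x_k-\bm x^\star}}=0.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rate}.
\end{proof}

\section{Conclusion}
In the method of Zhou and Dai, once the steps are short, the step arriving at an iterate controls the residual in its smooth coordinates, and the step leaving it controls the residual in its kink coordinates. The minimum-norm subgradients therefore vanish in the limit. From there, classical arguments give stationarity, convergence, finite identification, and the superlinear rate, for any positive working-set thresholds.

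\appendices

\section{Proof of Lemma~\ref{lem:direction}}
\label{app:direction}
In Appendices~\ref{app:direction}--\ref{app:key} the iteration is fixed, and we drop the subscript $k$ where no confusion can arise.
\begin{proof}
By \eqref{eq:B} and \eqref{eq:IC}, $\norm{\bm e}\le\sqrt M\norm{\bm e}_{(\bm B^W)^{-1}}\le M\norm{\bm p}$, and so $\norm{\bm t}\le2M\norm{\bm p}$. Since $\bm 0\in C$, we have $\ip{\bm n}{\bm p}\ge0$. Hence $\ip{\bm a}{\bm p}\le\ip{\bm e}{\bm p}-\norm{\bm p}_{\bm B^W}^2$, and Cauchy--Schwarz with \eqref{eq:IC} gives \eqref{eq:model}. A normal to the box has $n_i\le0$ if $y_i<u_i$ and $n_i\ge0$ if $y_i>l_i$, which is \eqref{eq:sign}.

If $\bm p=\bm 0$, then $\bm t=\bm 0$. By \eqref{eq:a} and \eqref{eq:sign}, $r_i(\bm x)=0$ on $S_k$ and $\delta_i(\bm x)\ge0$ on $J_k$. Outside $W_k$ we have $\delta_i(\bm x)\ge\nu_k>0$. Thus $\bm r(\bm x)=\bm 0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}
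\label{app:path}
\begin{proof}
Write $\bm d=\bm d_k(\lambda)$, $\bm z=\bm x+\bm d$, and $\bm s:=(\beta/\lambda)\bm p$. Let $\bm w\in\partial h(\bm z)$ be the subgradient in \eqref{eq:prox}. By the definitions of $\bm w$ and $\bm c$,
\begin{equation}
\bm g+\bm w=-\bm c-\lambda\bm d,\qquad \bm v-\bm w=\lambda(\bm d-\bm s).
\label{eq:w}
\end{equation}
Monotonicity of $\partial h_i$ gives
\[
0\le(v_i-w_i)(y_i-z_i)=\lambda(d_i-s_i)(p_i-d_i),
\]
which is \eqref{eq:between}.

It follows that either $z_i=y_i$, or $z_i$ lies strictly between $x_i$ and $y_i$ and $w_i=\alpha_i$. In both cases $w_i\in\partial h_i(y_i)$. Taking $\zeta=w_i$ in \eqref{eq:proj} and using \eqref{eq:w} yields $\ip{\bm c}{\bm d-\bm s}\ge0$. Also, $\bm s\in C$, so \eqref{eq:model} gives
$\Delta(\bm s)=\ip{\bm a}{\bm s}\le-(1-\bar\vartheta)\lambda\norm{\bm s}^2$.
Since $\bm g+\bm w$ is a subgradient of the convex function $\Delta$ at $\bm d$,
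\begin{align*}
\Delta(\bm d)&\le\Delta(\bm s)-\ip{\bm c+\lambda\bm d}{\bm d-\bm s}\\
&\le\lambda\bigl(\ip{\bm d}{\bm s}-(1-\bar\vartheta)\norm{\bm s}^2-\norm{\bm d}^2\bigr).
\end{align*}
Young's inequality $\ip{\bm d}{\bm s}\le(1-\bar\vartheta)\norm{\bm s}^2+\frac{1}{4(1-\bar\vartheta)}\norm{\bm d}^2$ now gives \eqref{eq:descent}.
\end{proof}

\begin{remark}
\label{rem:closed}
If $p_i=0$, then $d_i=0$. If $y_i$ is not a kink, then $w_i=v_i$, so $d_i=\beta p_i/\lambda$. In the remaining case,
\[
d_i=\min\Bigl\{1,\frac{\beta+\abs{v_i-\alpha_i}/\abs{p_i}}{\lambda}\Bigr\}p_i.
\]
Indeed, for $p_i>0$ we have $\lambda d_i=\beta p_i+v_i-w_i$ and $v_i,w_i\ge\alpha_i$, with $w_i=\alpha_i$ whenever $d_i<p_i$. The case $p_i<0$ is symmetric. This is the formula of \cite[Thm.~1]{zhou2026joint}.
\end{remark}

\section{Proof of Theorem~\ref{thm:backtrack}}
\label{app:backtrack}
\begin{proof}
As $\nabla q$ is $L$-Lipschitz, \eqref{eq:descent} gives
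\[
F(\bm z)-F(\bm x)\le\Delta(\bm d)+\tfrac L2\norm{\bm d}^2\le-\bigl(\bar\sigma\lambda-\tfrac L2\bigr)\norm{\bm d}^2.
\]
Since $2\bar\sigma>1>\eta$, the test \eqref{eq:test} holds once $\lambda\ge L/(2\bar\sigma-\eta)$. Either $\lambda_k=\beta_k\le M$, or $\lambda_k/\gamma$ was rejected and is below this threshold.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}
\begin{proof}
\emph{Kink coordinates at the start.}
Let $i\in Z_k$ with $r_i(\bm x)\ne0$. Then $\delta_i(\bm x)=-\abs{r_i(\bm x)}<0$, so $i\in J_k$. The point $x_i$ is one end of $I_i$, and $y_i$ does not reach the other end because $\abs{p_i}<\rho$. By \eqref{eq:a} and \eqref{eq:sign},
\[
\abs{r_i(\bm x)}=-\xi_ia_i\le-\xi_it_i\le\abs{t_i}.
\]
Together with $\norm{\bm t}\le2M\norm{\bm p}$, this proves \eqref{eq:start}.

\emph{Smooth coordinates at the end.}
Use the notation of Appendix~\ref{app:path} with $\lambda=\lambda_k$, so that $\bm z=\bm x_{k+1}$. Let $i\in S_{k+1}$. Coordinates outside $W_k$ stay on their kinks, so $i\in W_k$. By \eqref{eq:between}, $z_i\in I_i$. As $z_i$ is not a kink, $w_i=h_i'(z_i)=\alpha_i$. Hence \eqref{eq:w} and \eqref{eq:between} give
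\[
a_i=-c_i-\lambda d_i,\qquad \abs{v_i-\alpha_i}\le\bar\lambda\abs{p_i}<\bar\lambda\rho.
\]
If $y_i<u_i$, then $a_i\ge t_i$ by \eqref{eq:sign}. If $y_i=u_i$, then $\partial h_i(y_i)$ contains $\alpha_i+\bar\lambda\rho$, which exceeds $v_i$. In that case \eqref{eq:proj} forces $c_i\le0$, and so $a_i\ge-\lambda d_i$. The same reasoning with $l_i$ and $\alpha_i-\bar\lambda\rho$ shows that $a_i\le t_i$ or $a_i\le-\lambda d_i$. Thus
\[
\abs{a_i}\le\abs{t_i}+\bar\lambda\abs{p_i}.
\]
Finally, $r_i(\bm z)=a_i+g_i(\bm z)-g_i(\bm x)$, so
\[
\norm{\bm r_{S_{k+1}}(\bm z)}\le\norm{\bm t}+\bar\lambda\norm{\bm p}+L\norm{\bm d}.
\]
This proves \eqref{eq:end}.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}
\begin{proof}
Theorems~\ref{thm:path} and~\ref{thm:backtrack} give
\[
\lambda_k\norm{\bm d_k}^2\ge\frac{\beta_k^2}{\lambda_k}\norm{\bm p_k}^2\ge\frac{m^2}{\bar\lambda}\norm{\bm p_k}^2,
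\]
so \eqref{eq:test} implies \eqref{eq:decrease}. As $F$ is bounded below, $\bm p_k$ is square summable. So are $\bm d_k$ and $\bm e_k$, which are $O(\norm{\bm p_k})$. So is $\bm r(\bm x_k)$, because \eqref{eq:two} applies for all large $k$. The graph of $\partial F$ is closed, so every accumulation point is stationary. The iterates stay in the compact set $\mathcal L_0$, so their distance to the set of accumulation points, and hence to $\mathcal X$, tends to zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}
\begin{proof}
Take $R$ so small that $LR\le\Delta^\star/2$ and no $h_i$ has a kink $b$ with $0<\abs{b-x_i^\star}\le R$. Let $\bm x\in U$. For $i\in S^\star$ we have $x_i\in I_i^\star$ and $h_i'(x_i)=h_i'(x_i^\star)=-g_i(\bm x^\star)$. For $i\in Z^\star$ and both signs $\xi$,
\[
\xi\bigl(g_i(\bm x)+h'_{i,\xi}(x_i^\star)\bigr)\ge\Delta^\star-LR\ge\Delta^\star/2.
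\]
If $x_i=x_i^\star$, this says $\delta_i(\bm x)>0$, so $r_i(\bm x)=0$. Otherwise the left side equals $\xi r_i(\bm x)$ for $\xi=\sign(x_i-x_i^\star)$. This proves (i) and (ii).

On $U\cap\mathcal M^\star$, (ii) gives
\[
\bm r^S(\bm x)=\bm H^S(\bm x^\star)(\bm x-\bm x^\star)^S+o(\norm{\bm x-\bm x^\star}).
\]
The matrix is nonsingular, so (iii) holds there for some $\mu>0$ after $R$ is decreased. Off $\mathcal M^\star$, (iii) follows from (i) once $\mu R\le\Delta^\star/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}
\label{app:id}
\begin{proof}
By Lemma~\ref{lem:local}(iii), $\bm x^\star$ is the only stationary point in $U$, and $\bm x_k\in U$ implies
\[
\norm{\bm x_{k+1}-\bm x^\star}\le\norm{\bm r(\bm x_k)}/\mu+\norm{\bm d_k}.
\]
By Theorem~\ref{thm:global}, the right side tends to zero along the whole sequence, so it is eventually at most $R$. The sequence visits $U$ infinitely often. It therefore eventually stays in $U$, and the same inequality shows that it converges to $\bm x^\star$.

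Since $\bm r(\bm x_k)\to\bm 0$, Lemma~\ref{lem:local}(i) gives $\bm x_k\in\mathcal M^\star$ for all large $k$. Then $\bm d_{k,Z^\star}=\bm 0$, and \eqref{eq:between} gives $\bm p_{k,Z^\star}=\bm 0$. Moreover, $Z_k=Z^\star$ and $\delta_i(\bm x_k)\to\delta_i(\bm x^\star)\ge\Delta^\star$ for $i\in Z^\star$. Hence $J_k$ is eventually empty if $\limsup_k\nu_k<\Delta^\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}
\begin{proof}
By Theorems~\ref{thm:global} and~\ref{thm:id}, for large $k$ the segment from $\bm x_k$ to $\bm y_k$ lies in $U\cap\mathcal M^\star$ and $\bm p_{k,Z^\star}=\bm 0$. Both implications in \eqref{eq:sign} then apply on $S^\star=S_k$, so $\bm r^S(\bm x_k)=\bm t_k^S=\bm e_k^S-\bm B_k^S\bm p_k^S$. Lemma~\ref{lem:local}(ii), continuity of $\bm H$, and Assumption~\ref{ass:DM} give, uniformly in $\theta\in[0,1]$,
\begin{align}
\bm r^S(\bm x_k+\theta\bm p_k)
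&=\bm r^S(\bm x_k)+\theta\bm H_k^S\bm p_k^S+o(\norm{\bm p_k})\nonumber\\
&=-(1-\theta)\bm B_k^S\bm p_k^S+o(\norm{\bm p_k}).
\label{eq:expansion}
\end{align}
On $\mathcal M^\star$, $\bm r^S$ is the gradient of $F$ in the free coordinates. Taking the inner product of \eqref{eq:expansion} with $\bm p_k^S$ and integrating over $\theta$ yields
\[
F(\bm y_k)-F(\bm x_k)=-\tfrac12\beta_k\norm{\bm p_k}^2+o(\norm{\bm p_k}^2).
\]
Since $\eta<1$ and $\beta_k\ge m$, the first trial $\bm z_k(\beta_k)=\bm y_k$ passes \eqref{eq:test} for all large $k$. Now Lemma~\ref{lem:local}(ii)--(iii) and \eqref{eq:expansion} at $\theta=1$ give
\[
\mu\norm{\bm x_{k+1}-\bm x^\star}\le\norm{\bm r^S(\bm x_{k+1})}=o(\norm{\bm p_k}).
\]
As $\norm{\bm p_k}\le\norm{\bm x_{k+1}-\bm x^\star}+\norm{\bm x_k-\bm x^\star}$, it follows that $\norm{\bm x_{k+1}-\bm x^\star}=o(\norm{\bm x_k-\bm x^\star})$.
\end{proof}

\end{document}
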